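# On the Convergence Rate of Losses for the Repetition of a Statistical Decision Problem with Dependent Estimates

Claude

*Autonomous unpublished manuscript*

For a repeated decision problem with finitely many parameter values and decisions, we study the process which plays Bayes against the sum of past estimates of the parameter. The estimates are assumed to be conditionally unbiased, with bounded conditional variances and uniformly non-degenerate errors. The excess loss is then $o(n^\gamma)$ almost surely, uniformly in the parameter sequence, for every $\gamma>3/4$, and the exponent $3/4$ is the best possible for this process. In the $2\times2$ matching game, let the error have a bounded distribution determined by the current parameter value and decision, with a positive variance determined by the decision alone. Then the exponent $1/2$ of the independent case survives if, and only if, the two variances are equal.

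## INTRODUCTION

Suppose that one statistical decision problem is met again and again, the parameter values $a_1,a_2,\dots$ forming an arbitrary non-random sequence. After the $i$-th step the statistician receives an unbiased estimate $h_i$ of the unit vector representing $a_i$. A simple decision process takes as its $i$-th decision $d_i$ a Bayes decision against $h_1+\dots+h_{i-1}$. Its performance is measured by the excess loss

$$R_n=\sum_{i=1}^n w(a_i,d_i)-n\varrho(\bar a_n),$$

where $\varrho(\bar a_n)$ is the Bayes envelope at the relative frequency vector of $a_1,\dots,a_n$.

Processes of this kind go back to Hannan [7] and Van Ryzin [13]. Jílovec [8, Theorem 3] considered independent, square integrable, non-degenerate estimates whose distribution is determined by the current parameter value. He proved that $b_nR_n\to0$ almost surely, uniformly in the parameter sequence, whenever $b_n$ is monotone and $\sum b_n^2<\infty$. Thus $R_n=o(n^\gamma)$ for every $\gamma>1/2$. Accumulated independent errors also supply the randomization in the later procedures of [4] and [12].

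Independence is lost as soon as the accuracy of an estimate depends on the decision just taken. The laws of large numbers in [8] cover martingales, and the step which really needs independence is the Kolmogorov–Rogozin inequality. For a martingale $M_n$ with bounded, uniformly non-degenerate increments, one has only $P(|M_n-x|\le1)\le Cn^{-\alpha}$ for some $\alpha>0$; see [3] and [6]. The exponent $\alpha$ can be arbitrarily small [6], [1], although $\alpha=1/2$ is valid if the conditional variances are non-random [11]. These results concern a single instant. By summation they give a bound $n^{1-\alpha}$ for the expected excess loss, and they give no lower bound.

We shall determine how much of Jílovec's theorem remains true for conditionally unbiased estimates.

1. If the conditional variances are bounded and the errors are uniformly non-degenerate, then
$$n^{-\gamma}R_n\to0\quad\text{a.s., uniformly in the parameter sequence, for every }\gamma>3/4 .$$
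The exponent does not depend on the constants in these assumptions (Theorem 1).
2. For every $\gamma<3/4$ there are bounded estimates of this kind in the $2\times2$ matching game, and a parameter sequence, for which
$$n^{-\gamma}R_n\to\infty\quad\text{a.s.}$$
(Theorem 2).
3. The exponent $1/2$ fails even without any design of the errors. In the same game, let the error have a bounded distribution determined by the current parameter value and decision, with a positive variance determined by the decision. If the two variances differ, however slightly, then some parameter sequence gives $\limsup n^{-\gamma}R_n=\infty$ a.s. for some $\gamma>1/2$. If they are equal, Jílovec's rate holds (Theorem 3).

The inequality behind Theorem 1 is a discrete counterpart of Krylov's $L_2$ estimate for one-dimensional diffusions [9]. Counterexamples to $L_p$ estimates for the corresponding parabolic equations are given by Krylov [10] and by Dong and Li [5]. Our lower bounds require a walk to be concentrated along one non-random path with steps $\pm1$, because this is all that the parameter sequence controls. The self-similar insertion of oscillations in Lemma 5 borrows its idea from the laminate constructions for elliptic equations [2].

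## PREREQUISITES

The decision problem consists of a finite parameter space $A$, a finite decision space $D$, a loss function $w$, and distributions $\nu_\vartheta$, $\vartheta\in A$, on a sample space $X$. We put $\nu=\sum\nu_\vartheta$ and $f_\vartheta=d\nu_\vartheta/d\nu\in[0,1]$. Parameter values are identified with the coordinate unit vectors of $\mathbb R^A$.

Delete duplicate and dominated decisions from $D$ and call the rest $D_0$. For distinct $d,d'\in D_0$, the function $w(\cdot,d)-w(\cdot,d')$ takes both signs. As in [8], an *optimal procedure* $\beta(x,\eta)$ selects the first $d\in D_0$, in a fixed order, which minimizes $\sum_\vartheta\eta_\vartheta w(\vartheta,d)f_\vartheta(x)$. Define

$$s(\eta)=\Big\{\int w(\vartheta,\beta(x,\eta))\,d\nu_\vartheta(x)\Big\}_{\vartheta\in A},\qquad \varrho(\eta)=\eta\cdot s(\eta)=\min_{\zeta}\eta\cdot s(\zeta).$$

The function $s$ is bounded and $\varrho$ is Lipschitz. On non-negative vectors, $\varrho$ is the Bayes envelope.

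To every parameter sequence $a$ there correspond observations $g_i$ and estimates $h_i\in\mathbb R^A$; their dependence on $a$ is suppressed. Put

$$H_0=0,\qquad H_i=h_1+\dots+h_i,\qquad d_i=\beta(g_i,H_{i-1}),\qquad \mathscr F_i=\sigma(h_1,\dots,h_i).$$

Let $\mathscr U$ be the set of unit vectors $u\in\mathbb R^A$ with $\min u_\vartheta\le0\le\max u_\vartheta$. We shall use the following conditions, in which $K<\infty$ and $\varkappa>0$ do not depend on $a$ or $i$.

**(M1)** The observation $g_i$ has distribution $\nu_{a_i}$ and is independent of $(g_k,h_k)_{k<i}$.

**(M2)** $\mathsf E(h_i\mid\mathscr F_{i-1})=a_i$ and $\mathsf E(\|h_i\|^2\mid\mathscr F_{i-1})\le K$.

**(M3)** $\mathsf E(|u\cdot(h_i-a_i)|\mid\mathscr F_{i-1})\ge\varkappa$ for every $u\in\mathscr U$.

The hypotheses of [8, Theorem 3] imply these conditions. Indeed, only finitely many distributions of $h_i$ occur there. Condition (v) of that theorem allows $u\cdot(h_i-a_i)$ to vanish a.s. only if all coordinates of $u$ are equal, and the compact set $\mathscr U$ contains no such vector.

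We say that $Z_n(a)\to0$ *a.s. uniformly in $a$* if $\sup_aP(\sup_{k\ge n}|Z_k(a)|>\delta)\to0$ for every $\delta>0$. The letters $c,C$ denote positive constants which may change from line to line.

Put

$$\ell_i=H_i\cdot\big(s(H_{i-1})-s(H_i)\big)\ge0,\qquad L_n=\sum_{i=1}^n\ell_i .$$

For a real sequence $S=(S_i)$, put

$$\Lambda_n(S)=\sum_{i=1}^nS_i^+\,\mathbf 1\{S_{i-1}\le0\}.$$

**Lemma 1.** *Under* (M1) *and* (M2), *uniformly in $a$,*

$$\mathsf E\max_{k\le n}(R_k-L_k)^2\le Cn,\qquad \mathsf EL_n^2\le C\sup_{u\in\mathscr U}\mathsf E\Lambda_n(u\cdot H)^2 .$$

Proof. Telescoping gives $L_n=\sum_{i\le n}h_i\cdot s(H_{i-1})-\varrho(H_n)$. Hence

$$R_n-L_n=\sum_{i\le n}\big(w(a_i,d_i)-a_i\cdot s(H_{i-1})\big)+\sum_{i\le n}(a_i-h_i)\cdot s(H_{i-1})+\varrho(H_n)-\varrho(n\bar a_n).$$

Each of the two sums is a martingale whose increments have bounded second moments. The last difference is at most $C\|H_n-n\bar a_n\|$ in absolute value. Doob's inequality gives the first assertion.

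For distinct $d,d'\in D_0$ let

$$u=u(x,d,d')=\{(w(\vartheta,d)-w(\vartheta,d'))f_\vartheta(x)\}_{\vartheta\in A}.$$

These vectors are bounded, and either $u=0$ or $u/\|u\|\in\mathscr U$. If $\beta(x,H_{i-1})=d$ and $\beta(x,H_i)=d'$, then $u\cdot H_{i-1}\le0\le u\cdot H_i$, and the integrand defining $\ell_i$ equals $u\cdot H_i$. Therefore

$$L_n\le\sum_{d\ne d'}\int\Lambda_n\big(u(x,d,d')\cdot H\big)\,d\nu(x),$$

and Minkowski's inequality completes the proof.

The next lemma is the dyadic argument of [8, Theorem 2].

**Lemma 2.** *Let $\alpha\ge1$ and $\mathsf E\max_{k\le n}Z_k(a)^2\le Cn^\alpha$ for all $a$ and $n$. If $b_n>0$ is non-increasing and $\sum n^{\alpha-1}b_n^2<\infty$, then $b_nZ_n(a)\to0$ a.s. uniformly in $a$.*

Proof. The probability that $b_n|Z_n(a)|>\delta$ for some $n\in[2^j,2^{j+1})$ is at most $C\delta^{-2}2^{j\alpha}b_{2^j}^2$. These bounds are summable and do not depend on $a$.

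In particular, (M1) and (M2) imply

$$R_n-L_n=o(n^\gamma)\quad\text{a.s. and in mean, for every }\gamma>1/2. \tag{1}$$

Both lower bounds concern the *matching game*, which is the problem in the closing example of [8]. Here $A=D=\{+1,-1\}$, the sample space is one point, and the loss is $0$ for a correct decision and $1$ otherwise. We write $\varepsilon_i=\pm1$ for the $i$-th parameter value and call a finite sequence of parameter values a *word*. The estimates are

$$h_i=a_i+\tfrac12(\xi_i,-\xi_i)$$

with real errors $\xi_i$. Put

$$F_i=\sum_{k\le i}\varepsilon_k,\qquad M_i=\sum_{k\le i}\xi_k,\qquad S_i=F_i+M_i .$$

The decision is $d_i=+1$ if $S_{i-1}>0$ and $d_i=-1$ otherwise. Thus

$$\ell_i=|S_i|\,\mathbf 1\{d_{i+1}\ne d_i\}\ \ge\ S_i^+\,\mathbf 1\{S_{i-1}\le0\}. \tag{2}$$

Conditions (M1)–(M3) hold whenever the $\xi_i$ are uniformly bounded martingale differences with conditional variances bounded away from zero.

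## SOME AUXILIARY RESULTS

We begin with a substitute for the Kolmogorov–Rogozin inequality which holds on the average over time.

**Lemma 3.** *Let $M_i=\xi_1+\dots+\xi_i$ be a real martingale with $M_0=0$, $\mathsf E(\xi_i^2\mid\mathscr F_{i-1})\le K$ and $\mathsf E(|\xi_i|\mid\mathscr F_{i-1})\ge\varkappa$. For arbitrary real numbers $x_i$,*

$$\sum_{i=0}^{n-1}\mathsf E\frac1{1+|x_i+M_i|}\le C(K,\varkappa)\,n^{3/4}.$$

Proof. Let $M'$ be an independent copy of $M$, and put $Z=M-M'$ and $c_i=P(|Z_i|\le\varkappa/4)$. Given the past of both martingales, $|\xi_i-\xi_i'|$ has mean at least $\varkappa$, by Jensen's inequality. The conditional mean of $|Z_i|-|Z_{i-1}|$ is therefore at least $\varkappa-2|Z_{i-1}|$. It is also non-negative. Consequently

$$\frac\varkappa2\sum_{i<n}c_i\le\mathsf E|Z_n|\le\sqrt{2Kn}.$$

Let $p_{ij}$ be the probability that $x_i+M_i\in[j\varkappa/4,(j+1)\varkappa/4)$. Then $\sum_jp_{ij}^2\le c_i$, so the Schwarz inequality gives

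$$\mathsf E\frac1{1+|x_i+M_i|}\le C\sum_j\frac{p_{ij}}{1+|j|}\le C\sqrt{c_i}.$$

Finally, $\sum_{i<n}\sqrt{c_i}\le(n\sum_{i<n}c_i)^{1/2}\le Cn^{3/4}$.

**Lemma 4.** *In the situation of Lemma 3 put $S_i=x_i+M_i$, and assume also that $\mathsf E((S_i-S_{i-1})^2\mid\mathscr F_{i-1})\le K$. Then*

$$\mathsf E\Lambda_n(S)^2\le C(K,\varkappa)\,n^{3/2}.$$

*If, moreover, $|S_i-S_{i-1}|\le K_0$ and the conditional variances of the $\xi_i$ are non-random, then $\mathsf E\Lambda_n(S)^2\le C(K_0,\varkappa)\,n$.*

Proof. The $i$-th term $\lambda_i$ of $\Lambda_n$ is at most $(|S_i-S_{i-1}|-|S_{i-1}|)^+$. Since $(y-z)^+\le y^2/(4z)$ for $z>0$,

$$\mathsf E(\lambda_i\mid\mathscr F_{i-1})\le\min\Big(\sqrt K,\frac K{4|S_{i-1}|}\Big)\le\frac C{1+|S_{i-1}|}.$$

Lemma 3, applied to the conditional distribution of the future given $\mathscr F_i$, yields $\mathsf E(\Lambda_n-\Lambda_i\mid\mathscr F_i)\le Cn^{3/4}$ for $0\le i\le n$. Hence

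$$\mathsf E\Lambda_n^2=\sum_{i\le n}\mathsf E\lambda_i^2+2\sum_{i\le n}\mathsf E\lambda_i(\Lambda_n-\Lambda_i)\le Kn+Cn^{3/2}.$$

For the second assertion we use the theorem of Lee, Peres and Smart [11, Theorem 1.1]. It concerns a martingale $X_i$ with any non-random starting point, increments bounded by $K_1$, and non-random conditional variances at least $1$. It states that

$$P(|X_i|\le y)\le C(K_1)\,y/\sqrt i\qquad(1\le y\le\sqrt i).$$

After rescaling, this gives $P(|S_i|\le K_0)\le C(1+i)^{-1/2}$. As $\lambda_{i+1}\le K_0\mathbf 1\{|S_i|\le K_0\}$, the preceding argument applies with $n^{1/2}$ in place of $n^{3/4}$.

We now construct a walk for which Lemma 3 is nearly an equality. By a *walk with rates $\pi_i(x)$* we mean a Markov chain $M_i$ on the integers which, being at $x$ at time $i$, moves to each of $x\pm1$ with probability $\pi_i(x)$ and otherwise stays at $x$. It is a martingale. We write $P_y$ for its distribution when $M_0=y$.

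**Lemma 5.** *For integers $m\ge2$ and $k\ge1$ put*

$$B=28m^2,\qquad r=4mB,\qquad \pi_*=\frac1{4m^3r},\qquad T=T_k=rB^{2k}.$$

*There exist rates $\pi_i(x)\in[\pi_*,1/4]$, a word of length $T$ with $F_T=0$, and a set $J\subset\{0,\dots,T-1\}$, such that $\varepsilon_{i+1}=+1$ and $|F_i|\le B^k$ for $i\in J$, and*

$$\sum_{y\in\mathbb Z}\ \sum_{i\in J}P_y(M_i=-F_i)\ge\frac12\Big(\frac{mB^2}2\Big)^k. \tag{3}$$

Proof. We shall construct a function $U(t,x)$ whose derivatives $U_t$ and $U_{xx}$ are positive and comparable, and are large on a set which one path can visit. Its second differences will be the densities of the walk.

*Step 1: one cell.* For $j=0,\dots,2m-1$, lay off from the point $14mj$ three consecutive intervals of lengths $7(m-1)$, $7$ and $7(m-1)$. All of them lie in $[0,B]$. Call the middle one $I_j$, and its central open unit interval $I_j'$.

Let $\Phi$ be the $C^1$ function, zero for $x\le0$, whose second derivative equals $-\frac12$, $m-1$, $-\frac12$ on the intervals of each triple and vanishes elsewhere. On each triple $\Phi''$ is symmetric and has integral zero. Hence $\Phi$ vanishes outside the triples, and $|\Phi|\le B$.

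Choose piecewise quadratic $C^1$ functions $\chi_j$ with values in $[0,1]$, equal to $1$ on $I_j'$ and to $0$ outside $I_j$, with $|\chi_j''|\le\frac12$. This is possible because each transition has length $3$.

Put $\Theta=[B^2/4,3B^2/4]$. Let $\alpha(t)$ be continuous, equal to $1$ on $\Theta$, equal to $0$ outside $[0,B^2]$, and linear on the two remaining intervals.

Let $\sigma_j(t)$ be continuous and zero outside $\Theta$. On an integer interval $(i,i+1)\subset\Theta$, give it slope $m-1$ if $i\equiv j\pmod{2m}$ and slope $-(m-1)/(2m-1)$ otherwise. The slopes have sum zero over a period, and $2m$ divides the length of $\Theta$. Thus $\sigma_j$ is well defined and $|\sigma_j|\le m-1$.

Define

$$\Psi(t,x)=\alpha(t)\Phi(x)+\sum_j\sigma_j(t)\chi_j(x).$$

This function vanishes outside $(0,B^2)\times(0,B)$, and

$$\tfrac12\le1+\Psi_t\le2m,\qquad \tfrac12\le1+\Psi_{xx}\le2m. \tag{4}$$

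Indeed, on $\Theta\times I_j$ these quantities are $1+\sigma_j'\chi_j$ and $m+\sigma_j\chi_j''$. Elsewhere they are $1+\alpha'\Phi$ and $1+\alpha\Phi''$, where $|\alpha'\Phi|\le4/B$. Here and below, a bound on a derivative holds on every line in the direction of differentiation, apart from finitely many points.

Call $(i,i+1)\times I_j'$ a *marked square* if $(i,i+1)\subset\Theta$ and $i\equiv j\pmod{2m}$. There are $B^2/2$ marked squares, and their time intervals are disjoint. On each of them both quantities in (4) equal $m$.

*Step 2: iteration.* The box of generation $0$ is $(0,B^{2k})\times(0,B^k)$. A box $Q$ of generation $e<k$ is the image of $(0,B^2)\times(0,B)$ under a map

$$(t,x)\mapsto(t_Q+\omega_e^2t,\ x_Q+\omega_ex),\qquad\omega_e=B^{k-e-1}.$$

The images of the marked squares are its children, the boxes of generation $e+1$. Put

$$U(t,x)=t+\frac{x^2}2+\sum_{e<k}\ \sum_{Q\text{ of generation }e}m^e\omega_e^2\,\Psi\Big(\frac{t-t_Q}{\omega_e^2},\frac{x-x_Q}{\omega_e}\Big).$$

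The *depth* of a point is the number of boxes of generations $1,\dots,k$ which contain it. At depth $e<k$ we have $U_t=m^e(1+\Psi_t)$ and $U_{xx}=m^e(1+\Psi_{xx})$, with rescaled arguments. At depth $k$ both derivatives equal $m^k$. Thus both lie in $[m^e/2,\,2m^{e+1}]$ at depth $e$.

Each child is at distance at least $3$ from the complement of its parent. The depths of two points at distance at most $1$ therefore differ by at most $1$.

*Step 3: the walk.* For integers $i$ and $x$ define

$$p_i(x)=U(\tfrac ir,x+1)-2U(\tfrac ir,x)+U(\tfrac ir,x-1),$$

$$q_i(x)=U(\tfrac{i+1}r,x)-U(\tfrac ir,x),\qquad\pi_i(x)=q_i(x)/p_i(x).$$

The numbers $p_i(x)$ and $rq_i(x)$ are averages of $U_{xx}$ and $U_t$ within distance $1$ of $(i/r,x)$. If that point has depth $e$, both lie in $[m^{e-1}/2,\,2m^{e+2}]$. Hence $\pi_*\le\pi_i(x)\le4m^3/r<1/4$. Moreover $p_0\equiv1$, and

$$p_{i+1}(x)=p_i(x)-2q_i(x)+q_i(x-1)+q_i(x+1).$$

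This is the forward equation of the walk with rates $\pi_i(x)$. It follows that $\sum_yP_y(M_i=x)=p_i(x)$.

*Step 4: the word.* The boxes of generation $k$ are $(B^2/2)^k$ unit squares $(t,t+1)\times(x,x+1)$, with integer corners and distinct values of $t$. For each of them choose $i\in\{r(t+\frac12),\,r(t+\frac12)+1\}$ with the parity of $x$, and let $J$ consist of these $i$. Since $U_{xx}=m^k$ on the square, $p_i(x)\ge m^k/2$.

We require $F_i=-x$ and $F_{i+1}=-x+1$. This gives (3), provided that the prescribed values can be joined by steps $\pm1$.

Consider two squares consecutive in time, and let the smallest box containing both have width $B^j$. Then $|x'-x|\le B^j$ and $t'-t\ge B^{2j-2}/2$. The latter is clear for $j=1$. For $j\ge2$ it holds because the squares lie in the middle halves of the time intervals of two different children. Thus

$$i'-i-1\ge rB^{2j-2}/2-2\ge B^j+1,$$

and the parities agree, so the values can be joined. At least $T/4\ge B^k+1$ steps are available at either end, and $T$ is even. We can therefore also arrange $F_0=F_T=0$, which completes the proof.

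In the remaining two lemmas only the word is at our disposal. We assume the following condition in the matching game.

**(D)** There are four distributions $\mu_{\varepsilon,d}$ on an interval $[-K_0,K_0]$ such that $\mu_{\varepsilon,d}$ has mean zero and variance $v_d>0$. Given the past, $\xi_i$ has distribution $\mu_{\varepsilon_i,d_i}$.

For a given word, $S_i$ is then a Markov chain, which we may start from any real number. We suppose $v_+>v_-$. No use will be made of the particular decision taken at $S=0$.

The word will be a saw whose teeth are smaller saws. A walk which the saw has passed has the larger variance, and so it returns to the teeth more often than it would under equal variances. This gain is multiplied from scale to scale.

Let $N$ be a large even integer and $\Delta_k=N^{k+3}$. Writing powers for repetition, define

$$W_0=\big((+-)^{N^4/2}(+)^{N^2}\big)^N,\qquad W_k=\big(W_{k-1}\,(-)^{\Delta_{k-1}-\Delta_{k-1}/N}\big)^{N^2}.$$

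For $k\ge1$ the $N^2$ identical parts of $W_k$, numbered from $0$, are its *teeth*. The letters of $W_k$ have sum $\Delta_k$. Its length $t_k$ satisfies $t_0=N^5+N^3$ and

$$t_k/\Delta_k^2=t_{k-1}/\Delta_{k-1}^2+(1-1/N)/\Delta_{k-1}.$$

Hence

$$\frac1N\le\frac{t_k}{\Delta_k^2}\le\frac1N+\frac2{N^3}. \tag{5}$$

The partial sums of $W_k$ satisfy

$$0\le F_i\le2\Delta_k,\qquad\Big|\frac{F_i}{\Delta_k}-\frac i{t_k}\Big|\le\frac2N. \tag{6}$$

This is clear for $k=0$. For $k\ge1$, induction shows that in the $j$-th tooth both $F_i/\Delta_k$ and $i/t_k$ lie in $j/N^2+[0,2/N]$.

While $W_k$ is played, let $Y_j$ denote the value of $S/\Delta_{k-1}$ after $j$ teeth.

**Lemma 6.** *Assume* (D) *with $v_+>v_-$. There exist $\theta>1$, an integer $G$, and an interval $I=[-1+\delta,-\delta]$ with $0<\delta\le1/4$, such that the following holds for all sufficiently large even $N$.*

*If $k\ge1$ and $W_k$ is started from $S_0\in\Delta_kI$, there is a random set $\mathscr J$ of teeth such that the event $\{j\in\mathscr J\}$ is determined at the beginning of the $j$-th tooth, $Y_j\in I$ for $j\in\mathscr J$, and*

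$$|\mathscr J|\le GN,\qquad\mathsf E|\mathscr J|\ge\theta N .$$

Proof. The symbols $o$ and $O$ refer to $N\to\infty$, and are uniform in $k$, $j$ and the starting point. Write $\mathsf E_j$ for conditional expectation at the beginning of the $j$-th tooth. Then $Y_{j+1}-Y_j=1/N+\zeta_j$ with $\mathsf E_j\zeta_j=0$.

Let $\zeta_j^*$ be the largest absolute partial sum of the errors in this tooth, divided by $\Delta_{k-1}$. By (5), the tooth has at most $2\Delta_{k-1}^2/N$ steps. Thus $\mathsf E_j\zeta_j^2\le2v_+/N$, and Azuma's maximal inequality gives

$$P(\zeta_j^*>z\mid\text{past})\le2\exp(-Nz^2/4K_0^2). \tag{7}$$

In particular, $\mathsf E_j|\zeta_j|^3=O(N^{-3/2})$.

By (6) and (7), with probability $1-o(1)$ the value of $S/\Delta_{k-1}$ after $i$ steps of the tooth is within $2N^{-1/4}$ of $Y_j+i/t_{k-1}$, for all $i\le t_{k-1}$. By (5), these steps form a fraction $1-o(1)$ of the tooth. The expected fraction of steps with decision $+1$ is therefore $\min(1,(1+Y_j)^+)+o(1)$. It follows that

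$$\mathsf E_j\zeta_j^2=\frac{\bar v(Y_j)+o(1)}N,\qquad\bar v(y)=v_-+(v_+-v_-)\min\big(1,(1+y)^+\big). \tag{8}$$

Let $\psi$ be a Lipschitz function with $0\le\psi\le\mathbf 1_I$. Let $\varphi$ vanish on $(-\infty,-1]$ and solve $\varphi'+\frac12\bar v\varphi''=\psi$, that is,

$$\varphi'(y)=\int_{-1}^y\frac{2\psi(z)}{\bar v(z)}\exp\Big(-\int_z^y\frac2{\bar v}\Big)\,dz\qquad(y\ge-1).$$

Then $\varphi$ is non-decreasing, $\varphi'$ decays exponentially at infinity, and $\varphi''$ is bounded and Lipschitz. Integrating the equation by parts, we find

$$\varphi(\infty)=\int\psi+\tfrac12(v_+-v_-)\,\varphi(0).$$

As $\delta\downarrow0$ and $\psi\uparrow\mathbf 1_{(-1,0)}$, the integral tends to $1$ and $\varphi(0)$ increases to a positive limit. Fix $\delta$, $\psi$ and $\theta$ with $1<\theta<\varphi(\infty)$. Then fix $G$ so large that

$$\varphi(G/2-2)\,(1-8v_+/G)>\theta. \tag{9}$$

Taylor's formula and (8) give

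$$\mathsf E_j\varphi(Y_{j+1})-\varphi(Y_j)=\frac{\psi(Y_j)+o(1)}N. \tag{10}$$

Let $\tau$ be the first $j$ with $Y_j\ge-2$, and put $\Omega_0=\{\tau\le N^2-GN,\ Y_\tau\le-1\}$. We have $Y_0\le-\delta N<-2$. The variable $Y_{N^2-GN}$ has mean at least $\delta N-G$ and variance at most $2v_+N$. By (7), with probability $1-o(1)$ none of the $N^2$ increments of $Y$ exceeds $1$. Hence $P(\Omega_0)=1-o(1)$.

Let $\mathscr J$ be empty outside $\Omega_0$. On $\Omega_0$ put

$$\mathscr J=\{j:\ \tau\le j<\tau+GN,\ Y_j\in I\}.$$

On $\Omega_0$ we have $\varphi(Y_\tau)=0$, and Chebyshev's inequality gives $Y_{\tau+GN}\ge G/2-2$ with conditional probability at least $1-8v_+/G$. Summing (10) over these $GN$ teeth and using (9), we obtain

$$\mathsf E|\mathscr J|\ge N\,\mathsf E\big(\mathbf 1_{\Omega_0}\varphi(Y_{\tau+GN})\big)-o(N)\ge\theta N$$

for large $N$, as required.

**Lemma 7.** *In the situation of Lemma 6, fix a sufficiently large even $N$. There are $z_0>0$ and $c_1>0$ such that, for every $k\ge0$, the word $W_k$ started from any $S_0\in\Delta_kI$ gives*

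$$P\big(L_{t_k}\ge\tfrac12z_0(\theta N)^k\big)\ge c_1 .$$

Proof. Put $z_k=z_0(\theta N)^k$. We shall construct random variables $Z_k$, measurable functions of the starting point and the path, such that

$$0\le Z_k\le L_{t_k},\qquad\mathsf EZ_k=z_k,\qquad\mathsf EZ_k^2\le C_1z_k^2. \tag{11}$$

The Paley–Zygmund inequality then gives the lemma with $c_1=1/(4C_1)$.

*The case $k=0$.* Choose $c\in(0,\frac12)$ so that each $\mu_{\varepsilon,d}$ gives mass at least $c$ to both $(-\infty,-c]$ and $[c,\infty)$. Decrease $c$ so that any of these distributions which charges $(-\infty,-1)$ gives mass at least $c$ to $(-\infty,-1-2c]$, and similarly on the right.

We claim that if $|S_i|<c$ and $\varepsilon_{i+1}\ne\varepsilon_{i+2}$, then $\ell_{i+1}+\ell_{i+2}\ge c$ with conditional probability at least $c^2$. By symmetry, let $d_{i+1}=+1$. If $\varepsilon_{i+1}=-1$, or if $\mu_{+,+}$ charges $(-\infty,-1)$, then $S_{i+1}\le-c$ with probability at least $c$. Otherwise $\varepsilon_{i+1}=+1$ and $S_{i+1}\ge S_i$ a.s., so that $d_{i+2}=+1$. With probability at least $c^2$ both errors are at most $-c$, and then $S_{i+2}\le-c$. In either case the claim follows from (2).

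The word $W_0$ begins with $N^4$ alternating letters, and $-N^3\le S_0<0$. With probability at least $c^{N^4}$, every error up to the first change of decision is at least $c$. That change then occurs at a time $i\le N^3/c+1\le N^4-2$. Either $\ell_i=|S_i|\ge c$, or the claim applies. Thus $P(L_{t_0}\ge c)\ge p_0:=c^{N^4+2}$. We take

$$z_0=cp_0,\qquad Z_0=z_0\,\frac{\mathbf 1\{L_{t_0}\ge c\}}{P(L_{t_0}\ge c)},\qquad C_1=\max(1/p_0,\,4G^2).$$

*The induction step.* A tooth $j\in\mathscr J$ begins with $W_{k-1}$ started from a point of $\Delta_{k-1}I$. Let $Z^{(j)}$ be the corresponding variable given by the induction hypothesis, and put

$$Z_k=\frac{\theta N}{\mathsf E|\mathscr J|}\sum_{j\in\mathscr J}Z^{(j)}.$$

The factor before the sum is at most $1$. Hence $Z_k\le L_{t_k}$, and also $\mathsf EZ_k=z_k$. The variables $\mathbf 1\{j\in\mathscr J\}(Z^{(j)}-z_{k-1})$ are martingale differences. For $N\ge4G$ we therefore have

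$$\mathsf EZ_k^2\le2\,(G^2N^2+GNC_1)\,z_{k-1}^2\le\Big(2G^2+\frac{2GC_1}N\Big)z_k^2\le C_1z_k^2 .$$

This establishes (11).

## MAIN THEOREMS

**Theorem 1.** *Let $A$ and $D$ be finite, let $\beta$ be an optimal procedure, and assume* (M1)–(M3). *Then*

$$\sup_a\mathsf E\max_{k\le n}R_k^2\le Cn^{3/2}.$$

*For every non-increasing positive sequence with $\sum\sqrt n\,b_n^2<\infty$,*

$$b_nR_n\to0\quad\text{a.s. uniformly in }a.$$

*In particular, this holds for $b_n=n^{-\gamma}$ with $\gamma>3/4$.*

*If, in addition, the estimates are uniformly bounded and their conditional covariance matrices are non-random, then $\sum b_n^2<\infty$ is sufficient.*

Proof. For $u\in\mathscr U$, the sequence $S_i=u\cdot H_i$ satisfies the assumptions of Lemma 4 with $x_i=u\cdot(a_1+\dots+a_i)$. By Lemma 1, $\mathsf EL_n^2\le Cn^{3/2}$, and $\mathsf EL_n^2\le Cn$ under the additional assumptions. Since $L_n$ is non-decreasing, Lemma 1 gives the same bounds for $\mathsf E\max_{k\le n}R_k^2$. It remains to apply Lemma 2.

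**Theorem 2.** *For every $\gamma<3/4$ there exist a number $\pi_*>0$, a walk $M_i$ with $M_0=0$ and rates in $[\pi_*,1/4]$, and a non-random parameter sequence, with the following property. In the matching game with errors $\xi_i=M_i-M_{i-1}$, conditions* (M1)–(M3) *hold, and for that parameter sequence*

$$n^{-\gamma}R_n\to\infty\quad\text{a.s.},\qquad n^{-\gamma}\,\mathsf ER_n\to\infty .$$

Note. The errors take only the values $0,\pm1$, and their distribution does not depend on the parameter sequence. The proof of Lemma 4 shows that the exponent in Lemma 3 cannot be lowered either.

Proof. We may assume $\gamma>1/2$. Choose $\delta>0$, and then $m$, so that

$$\frac{3/4-\delta}{1+12\delta}>\gamma,\qquad\frac{mB}2>B^{3/2-2\delta}.$$

The second choice is possible because $B=28m^2$. We use the notation of Lemma 5. Constants may depend on $m$ and $\delta$, but not on $k$.

*One round.* A *round of order $k$* consists of $T'=k^2T$ steps with alternating letters and rates $1/4$, followed by the $T$ steps of Lemma 5. The sum $F$ is zero at the end of both parts.

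Suppose that a round begins with $|M|\le2\sqrt{T'}$. By the de Moivre–Laplace theorem, every integer $y$ with $|y|\le\sqrt{T'}$ has probability at least $c/\sqrt{T'}$ at the end of the first part.

Since $|F_i|\le\sqrt T$ for $i\in J$, Azuma's inequality bounds the total contribution to (3) of all $|y|>\sqrt{T'}$ by $CT^{3/2}e^{-(k-1)^2/2}$. This tends to zero, because $\log T=O(k)$.

Let $\Lambda$ be the increment of $\Lambda_n(S)$ over the second part of the round. If $S_i=0$ and $\varepsilon_{i+1}=+1$, the next term of $\Lambda$ is $1+\xi_{i+1}$, which has conditional mean $1$. Hence (3) gives, for large $k$,

$$\mathsf E\Lambda\ge\frac c{k\sqrt T}\Big(\frac{mB^2}2\Big)^k\ge2T^{3/4-\delta}.$$

Lemma 4 gives $\mathsf E\Lambda^2\le CT^{3/2}$. Call the round *successful* if $\Lambda\ge T^{3/4-\delta}$. By the Paley–Zygmund inequality, this has probability at least $cT^{-2\delta}$.

*Returns to zero.* Any walk with rates in $[\pi_*,1/4]$ satisfies

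$$P_y(M\text{ avoids }0\text{ during }n\text{ steps})\le C|y|/\sqrt n. \tag{12}$$

It suffices to consider $0<y<\sqrt n$. Stop the walk when it leaves $(0,\lceil\sqrt n\rceil)$. It leaves at the upper end with probability at most $y/\sqrt n$. Since $M_i^2-2\pi_*i$ is a submartingale, the mean exit time is at most $Cy\sqrt n$. Markov's inequality now gives (12).

*The infinite sequence.* Let the $j$-th *stage* consist of $\lceil T^{12\delta}\rceil$ rounds of order $k=j^2$, where $T=T_{j^2}$. Play the stages one after another, and let the $j$-th end at time $n_j$. This defines the rates and the parameter sequence.

We estimate the probability that the $j$-th stage contains no successful round. For this purpose we may imagine its rounds continued indefinitely.

At the beginning of the stage, $\mathsf E|M|\le\sqrt{n_{j-1}}$. By (12), the probability that $M$ avoids zero during the first half of the stage is at most

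$$C\big(n_{j-1}/(n_j-n_{j-1})\big)^{1/2}\le CB^{-j}.$$

From the first zero on, divide time into *trials*. A trial begins at a zero of $M$, runs to the end of the next complete round, and then waits for a zero. The complete round begins within $2T'$ steps, and each step has variance at most $1/2$. By Chebyshev's inequality it begins with $|M|\le2\sqrt{T'}$ with probability at least $3/4$. Thus, given the past, each trial contains a successful round with probability at least $cT^{-2\delta}$.

The round ends within $4T'$ steps of the beginning of the trial, and at that moment $\mathsf E|M|\le\sqrt{2T'}$. By (12), the subsequent wait exceeds $T^{8\delta}T'$ steps with probability at most $CT^{-4\delta}$.

Consider the first $\lceil T^{3\delta}\rceil$ trials. Outside an event of probability $CT^{-\delta}+\exp(-cT^\delta)$, they contain a successful round and last at most $CT^{11\delta}T'$ steps in all. For large $j$ this is less than half of the stage.

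All the exceptional probabilities are summable in $j$. By (2) and the Borel–Cantelli lemma, almost surely

$$L_{n_j}\ge T_{j^2}^{\,3/4-\delta}\quad\text{for all large }j.$$

Now $L_n$ is non-decreasing and $\log n_{j+1}/\log T_{j^2}\to1+12\delta$. Hence $n^{-\gamma}L_n\to\infty$ a.s., and $n^{-\gamma}\mathsf EL_n\to\infty$ by Fatou's lemma. The theorem follows from (1).

**Theorem 3.** *Consider the matching game under condition* (D).

(i) *If $v_+=v_-$, then $b_nR_n\to0$ a.s. uniformly in $a$ for every non-increasing positive sequence with $\sum b_n^2<\infty$.*

(ii) *If $v_+\ne v_-$, then there exist $\gamma>1/2$ and a non-random parameter sequence such that*

$$\limsup_{n\to\infty}n^{-\gamma}R_n=\infty\quad\text{a.s.},\qquad\limsup_{n\to\infty}n^{-\gamma}\,\mathsf ER_n=\infty .$$

Proof. Assertion (i) is contained in the last part of Theorem 1.

Reversing all signs interchanges $v_+$ and $v_-$ and changes the decision at $S=0$, which plays no part in Lemmas 6 and 7. In proving (ii) we may therefore assume $v_+>v_-$. Take $N$ and $\theta$ from those lemmas and choose

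$$\frac12<\gamma<\frac12+\frac{\log\theta}{2\log N}.$$

Let the parameter sequence be the concatenation of the words

$$(-)^{\Delta_k/2}\,W_k\,(-)^{\Delta_k/2},\qquad k=j^2,\quad j=1,2,\dots$$

Each of them has sum zero. By (5), the $j$-th middle word $W_k$ begins at a time $n_j'\le C\Delta_{(j-1)^2}^2+\Delta_k$ and ends at a time $n_j\le CN^{2k}$.

At its beginning, $S=-\Delta_k/2+M_{n_j'}$. This point belongs to $\Delta_kI$ unless $|M_{n_j'}|>\Delta_k/4$. The latter event has probability at most $Cn_j'/\Delta_k^2$, which is summable in $j$.

By Lemma 7, almost surely for all large $j$, the event

$$L_{n_j}\ge\tfrac12z_0(\theta N)^{k}$$

has conditional probability at least $c_1$ given $\mathscr F_{n_j'}$. Lévy's conditional Borel–Cantelli lemma shows that infinitely many of these events occur a.s. Their unconditional probabilities are eventually at least $c_1/2$. Since $(\theta N)^k/n_j^\gamma\to\infty$, both assertions follow from (1).

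**Example.** In the matching game, suppose that after decision $d$ the parameter value is disclosed with a known probability $\rho_d\in(0,1)$. The usual inverse-probability estimate of $\varepsilon_i$ is $\varepsilon_i/\rho_{d_i}$ if the value is disclosed and $0$ otherwise. Its error satisfies (D) with $v_d=1/\rho_d-1$.

If $\rho_+=\rho_-$, the estimates are independent and [8, Theorem 3] applies. If $\rho_+\ne\rho_-$, the conclusion of that theorem is false by a power of $n$, while Theorem 1 remains valid. Adding independent, identically distributed, bounded and centred perturbations to the estimates does not restore the rate, since it raises $v_+$ and $v_-$ by the same amount.

Theorems 2 and 3 concern the process which plays Bayes against the sum of the estimates. They are not lower bounds for all processes: the gradient method of [14], with randomized decisions, keeps $\mathsf ER_n\le C\sqrt n$ for conditionally unbiased estimates with bounded second moments. We have not decided whether the endpoint $b_n=n^{-3/4}$ is always admissible in Theorem 1, nor found the largest exponent possible in Theorem 3 (ii). By Theorem 1, that exponent cannot exceed $3/4$.
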